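# THE SAMPLING THRESHOLD FOR NEURAL NET POSTERIORS WITH NONSMOOTH ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

**Classification AMS 2020:** 62F15, 62M45, 65C05, 68Q17, 68Q25, 68T07

**Keywords:** Neural Networks, Posterior Sampling, Rectified Linear Units, Log Concavity, Computational Thresholds

**Abstract:** A net with $K$ units, $d$ inputs and a uniform $\ell_1$ prior is fit to $n$ observations at inverse temperature $\beta$. For an activation of any Hölder smoothness $0<s\le2$, the posterior is sampled in polynomial time once $Kd^{s/2}$ exceeds a multiple of $\beta n$. For rectified linear units the requirement is $K\sqrt d\gtrsim\beta n$, relaxing to $Kd\gtrsim\beta n$ for well-conditioned inputs. At each smoothness and each level of conditioning, the power of $d$ is best possible unless NP = RP.

A second sampler, for Lipschitz activations, operates past the threshold. For bounded width and well-conditioned inputs it takes polynomial time at every fixed ratio $\beta n/(Kd)$. This yields any prescribed accuracy in statistical risk.

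The starting point is the theorem of Barron and McDonald [1],[2]. They sample this posterior by a log-concave coupling when the activation has two bounded derivatives and $Kd\gtrsim(\beta n)^2$. Their Gaussian coupling cannot remove a convex kink from the log density, so it does not apply to rectified linear units. We strengthen their sampling conclusion by another construction, and make no claim about their auxiliary density.

**Function Model:** Let $S^d$ be the unit $\ell_1$ ball of $R^d$, with $d\ge2$. The net is $f_w(x)=\sum_{k=1}^Kc_k\psi(x\cdot w_k)$, with $w_k\in S^d$ and fixed $|c_k|\le V/K$. On $[-1,1]$ the activation has $|\psi|\le1$ and *smoothness* $s$, meaning
$$|\psi(z)-\psi(z')|\le|z-z'|^s\quad\text{if }0<s\le1,$$
$$|\psi'|\le1\ \text{ and }\ |\psi'(z)-\psi'(z')|\le|z-z'|^{s-1}\quad\text{if }1<s\le2.$$
The activations of [1] have $s=2$. The rectified linear unit $z_+$ has $s=1$. Write $s'=\min(s,1)$.

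**Data Model:** Until the discussion of risk, the $n$ pairs $(x_i,y_i)$ are arbitrary, with $x_i\in[-1,1]^d$ having first coordinate $-1$. Let $X$ be the matrix with rows $x_i$. Unmarked norms are Euclidean or operator norms. We are given numbers
$$C\ge V+\max_i|y_i|,\qquad \delta\ge\frac{\|X\|}{d\sqrt n}.$$
The choice $\delta=1/\sqrt d$ is always valid, and the constant column forces $\delta\ge1/d$. Inputs are *well-conditioned* if $\|X\|=O(\sqrt n)$, which allows $\delta=O(1/d)$.

**Posterior for Computation:** Under the prior $P_0$ the $w_k$ are independent and uniform on $S^d$. Regard $f_w$ as the vector of $n$ fitted values and put $\ell(w)=\frac12\|y-f_w\|^2$. The target is $p(w)\propto p_0(w)e^{-\beta\ell(w)}$. Define
$$\alpha=\frac{\beta nVC}{K},\qquad \mu=\alpha\max\{1/d,\ \delta^s\}.$$
Lemmas 1 to 3 assume $\mu\le1/72$. Running time counts real arithmetic, elementary functions, uniform random draws and evaluations of $\psi$. Sampling accuracy is in total variation.

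**Decoupling the Neurons:** For a trial residual vector $r\in R^n$, let $q_r(w)\propto p_0(w)e^{\beta r\cdot f_w}$. The neurons are independent under $q_r$. Set
$$a_r(w)=e^{-\frac\beta2\|y-f_w-r\|^2},\qquad A(r)=E_{q_r}[a_r],$$
$$\Phi(r)=\tfrac\beta2\|r\|^2-\beta r\cdot y+\log E_0[e^{\beta r\cdot f_w}].$$
Expanding the square gives
$$p(w)=q_r(w)\,a_r(w)/A(r),\qquad E_0[e^{-\beta\ell}]=e^{\Phi(r)}A(r).\tag{1}$$
So a draw from $q_r$, accepted with probability $a_r(w)$, is an exact posterior draw whatever the value of $r$. Such product measures are the proximal Gibbs distributions of mean-field analysis [3],[4]. Tuning a rejection sampler by convex optimization is also done in [5].

**Smoothing One Neuron:** Fix $r\in[-C,C]^n$ and a neuron $k$. Rescale to $u=d\,w_k$ in the ball $D=dS^d$. Under $q_r$ this $u$ has density $q\propto e^F$ on $D$, where
$$F(u)=\sum_ib_i\,\psi(x_i\cdot u/d),\qquad b_i=\beta c_kr_i,\qquad|b_i|\le\alpha/n.$$
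Extend $\psi$ to the line, by constants if $s\le1$ and linearly if $s>1$. Let $\bar\psi(z)=\sum_j\psi(j\delta)B_3(z/\delta-j)$, with $B_3$ the cubic B-spline on $[-2,2]$.

The spline weights form a probability distribution with mean $z$ on grid points within $2\delta$ of $z$. Also $\bar\psi'$ and $\bar\psi''$ are convex combinations of the first and second difference quotients of $\psi$ on the grid. Hence
$$|\bar\psi-\psi|\le4\delta^s,\qquad|\bar\psi'|\le\delta^{s'-1},\qquad|\bar\psi''|\le2\delta^{s-2}.$$
Let $\bar F$ be $F$ with $\bar\psi$ in place of $\psi$. Since $\delta d\ge1$ and $X^{\mathrm T}X\preceq nd^2\delta^2I$,
$$|F-\bar F|\le4\mu,\qquad\|\nabla\bar F\|_\infty\le\mu,\qquad\nabla^2\bar F\preceq2\mu I.\tag{2}$$
Summed over all neurons, the smoothing error could be of order $K$. Decoupling first allows it to be corrected one neuron at a time.

**A Log-Concave Change of Variables:** The uniform prior has no curvature to offset that of $\bar F$. However, its mass lies near the boundary of $D$, so a factor $e^{-\|u\|_1/2}$ alters it little. Define
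$$\pi(u)\propto\exp\{\bar F(u)-\tfrac12\|u\|_1\}\quad\text{on }D.$$
Substitute $u_j=T(g_j)$, where $T(g)=-4\,\mathrm{sign}(g)\log(1-|g|)$ on $(-1,1)$. This turns the new factor into curvature. Changes of metric are a known route to variance inequalities, as in [6].

**Lemma 1:** *Hidden Log-Concavity.* Under $\pi$ the vector $g$ has a log-concave density, and $Var_\pi[x\cdot u]\le32\|x\|^2$ for every $x$.

**Proof of Lemma:** We have $T'(g)=4/(1-|g|)$, and $|T''|=(T')^2/4$ away from zero. The density of $g$ is proportional to $e^{\bar F(T(g))}\prod_j(1-|g_j|)$ on the convex body $\{\sum_j|T(g_j)|\le d\}$.

Put $\varphi(g)=-\frac12[\log(1-|g|)+|g|]$. It is twice continuously differentiable, with $\varphi''=(T')^2/32$. Up to a constant, the negative log density is
$$\sum_j\varphi(g_j)+\|g\|_1+\Big[\sum_j\varphi(g_j)-\bar F(T(g))\Big].$$
The bracket has a locally Lipschitz gradient. Let $\Delta=\mathrm{diag}(T'(g_j))$. Off the coordinate hyperplanes, (2) shows that the Hessian of the bracket is
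$$\tfrac1{32}\Delta^2-\Delta(\nabla^2\bar F)\Delta-\mathrm{diag}\big(\partial_j\bar F\;T''(g_j)\big)\succeq\big(\tfrac1{32}-2\mu-\tfrac\mu4\big)\Delta^2\succeq0.$$
So the bracket is convex, which proves log-concavity.

The Brascamp–Lieb inequality [7, Theorem 4.1] gives $Var[h]\le E[\nabla h^{\mathrm T}(\nabla^2\Psi)^{-1}\nabla h]$ for a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succ0$. By the usual approximation it remains valid when the density is multiplied by a log-concave function. Take $\Psi=\sum_j\varphi(g_j)$ and $h=x\cdot T(g)$. Then $\nabla^2\Psi=\Delta^2/32$ and $\nabla h=\Delta x$, and the bound follows. ∎

The body contains $[-\frac15,\frac15]^d$ and lies in $[-1,1]^d$. The log density varies over it by at most $2\mu d+d/4\le d$. By [8], a log-concave density with these properties can be sampled to accuracy $\epsilon$ with $\mathrm{poly}(d,\log1/\epsilon)$ evaluations and operations.

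**Lemma 2:** *Return to the True Neuron.* Accept a draw from $\pi$ with probability
$$\exp\{F(u)-\bar F(u)-4\mu-\tfrac12(d-\|u\|_1)\}.$$
The acceptance rate is at least $1/4$, and accepted draws have density $q$. Moreover $Var_q[\psi(x_i\cdot w_k)]\le128\,d^{-s'}$.

**Proof of Lemma:** The displayed expression is at most $1$ by (2), and it is proportional to $q/\pi$.

Given the direction of $u$, the radius $t=\|u\|_1$ has $\pi$-density proportional to $t^{d-1}e^{\phi(t)}$ on $[0,d]$, with $\phi'\ge-\frac12-\mu$. The derivative of $t^d(d-t)e^{\phi(t)}$ integrates to zero, so
$$d\ge E[t]=E\big[(d-t)(d+t\phi'(t))\big]\ge d\,(\tfrac12-\mu)\,E[d-t].$$
Thus $E[d-t]\le72/35$. By Jensen's inequality the acceptance rate is at least $\exp\{-8\mu-36/35\}>1/4$. In particular $q\le4\pi$.

Let $m=E_\pi[x_i\cdot w_k]$. Lemma 1 gives $E_q[(x_i\cdot w_k-m)^2]\le128/d$. The variance in question is at most $E_q|x_i\cdot w_k-m|^{2s'}\le(128/d)^{s'}$. ∎

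**Tuning the Residual Vector:** Let $J=\lceil(2\beta nC^2)^2\rceil$ and $\eta=1/(2\sqrt J)$. Starting at $r^0=0$, draw $w^j$ from $q_{r^j}$ and set
$$r^{j+1}=(1-\eta)r^j+\eta(y-f_{w^j}).$$
Every iterate lies in $[-C,C]^n$. Let $\bar r$ be the average of $r^0,\dots,r^{J-1}$.

**Lemma 3:** *Acceptance Rate for the Whole Net.* $E[A(\bar r)]\ge e^{-2}$.

**Proof of Lemma:** The function $\Phi$ is strongly convex, with gradient $\beta(r-y+E_{q_r}f_w)$. Its minimizer satisfies $r^*=y-E_{q_{r^*}}f_w$, so it lies in $[-C,C]^n$. Jensen's inequality, independence of the neurons and Lemma 2 give
$$\log\frac1{A(r^*)}\le\frac\beta2\sum_{i,k}c_k^2\,Var_{q_{r^*}}[\psi(x_i\cdot w_k)]\le64\,\alpha\,d^{-s'}\le64\mu\le1.$$
Here we used $V\le C$ and $\delta\ge1/d$.

The iteration is stochastic gradient descent on $\Phi$. Expanding the square and using convexity,
$$E\|r^{j+1}-r^*\|^2\le E\|r^j-r^*\|^2-\tfrac{2\eta}\beta E[\Phi(r^j)-\Phi(r^*)]+4\eta^2nC^2.$$
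Summing over $j$ gives $E[\Phi(\bar r)]-\Phi(r^*)\le2\beta nC^2/\sqrt J\le1$. By (1), $A(\bar r)=A(r^*)e^{\Phi(r^*)-\Phi(\bar r)}$. Apply Jensen's inequality once more. ∎

**Theorem 1:** *Sampling at Every Smoothness.* Let $0<s\le2$ and suppose
$$K\ \ge\ 72\,\beta nVC\,\max\{1/d,\ \delta^s\}.$$
Then the posterior can be sampled to accuracy $\epsilon$ in time polynomial in $n$, $K$, $d$, $C/V$ and $\log1/\epsilon$.

**Proof of Theorem:** A trial computes a fresh $\bar r$, draws $w$ from $q_{\bar r}$, and accepts it with probability $a_{\bar r}(w)$. Suppose first that draws from $\pi$ are exact. By (1) the first accepted $w$ has density $p$. By Lemma 3 each trial succeeds with probability at least $e^{-2}$.

A trial calls Lemma 2 exactly $K(J+1)$ times. This number is polynomial because $\beta nC^2\le KdC/(72V)$.

Now allow only $R=\lceil e^2\log(3/\epsilon)\rceil$ trials, and $R'=\lceil4\log(3RK(J+1)/\epsilon)\rceil$ attempts in each call. Make each draw from $\pi$ to accuracy $\epsilon/(3RR'K(J+1))$. This procedure can be coupled with the exact one so that they differ with probability at most $\epsilon$. ∎

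**Corollary:** *Conditions on the Size of the Net.* For all inputs it suffices that $Kd^{s/2}\ge72\beta nVC$. For rectified linear units it suffices that $Kd\ge72\beta VC\sqrt n\,\|X\|$.

The endpoint $s=2$ is the linear condition anticipated in [2]. At $s=1$, the requirement $K^2d\gtrsim(\beta n)^2$ is still weaker, by a factor of order $K$, than the one imposed in [1],[2] on smooth activations.

**Sharpness of the Threshold:** When $\delta$ is of order $d^{-\gamma}$, Theorem 1 allows $\alpha$ up to order $d^{\min(1,s\gamma)}$. No larger power is feasible. Hardness of training small nets goes back to [9]. The reduction here must also operate at the small scale on which the prior fluctuates. In this part a sampler is a randomized Turing machine that returns $w$ to any requested number of digits, in time polynomial also in that number. Accuracy refers to the rounded posterior.

**Theorem 2:** *Hardness at Every Larger Power.* Fix rational $s\in(0,2]$, $\gamma\in[\frac12,1]$ and $a>\min(1,s\gamma)$. Fix any polynomially bounded, efficiently computable width $K=K(d)$. Take $\psi(z)=\frac12z_+^s$, $c_k=1/K$, $V=1$ and $C=2$. If a polynomial-time sampler has accuracy $1/4$ whenever $\|X\|/(d\sqrt n)\le3d^{-\gamma}$ and $\alpha\le d^a$, then NP = RP.

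**Proof of Theorem:** Take a 3SAT formula on $m$ variables, with $m$ large, distinct clauses, and three distinct variables in each clause. Below, $\mathrm{poly}(m)$ denotes polynomials depending only on $s$.

*A weighted family of linear forms.* Use real variables $z_1,\dots,z_m,\zeta,\tau$. For a clause $c$, let $z_c$ be the sum of its three literals $\pm z_j$. Put $\eta=(1-2^{-s})/4$, and choose a rational $m'$ of polynomial size with $m-2\eta\le2^sm'\le m-\eta$. The forms are:

- $\pm z_j-\tau$, each with weight $1$;
- $2(\zeta-\tau)$, with weight $-m'$;
- $2(\pm z_j-\zeta)$, $\ 2(-z_c-\zeta)$ and $-\tau$, each with weight $-M$, where $M$ is chosen below.

Let $n$ be the number of forms. Let $h$ be the weighted sum of the $s$th powers of their positive parts. Adding a common number $t$ to all forms is the same as replacing $(\zeta,\tau)$ by $(\zeta-t/2,\tau-t)$. This will absorb the intercept.

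*If the signs of $z$ falsify a clause, then $h\le0$.* Let $G=(\zeta-\tau)_+$. Let $P$ be the largest of $0$, $-\tau$, the $|z_j|-\zeta$ and the $-z_c-\zeta$. Every $j$ has $|z_j|-\tau\le G+P$ and $-|z_j|-\tau\le P$. Some $j$ in the falsified clause has $|z_j|\le(\zeta+P)/3$, and therefore $|z_j|-\tau\le G/3+P$. Thus
$$h\le(m-1)(G+P)^s+(G/3+P)^s+mP^s-(m-2\eta)G^s-MP^s.$$
Choose $\theta=1/\mathrm{poly}(m)\le1/6$ with $(m-1)(1+\theta)^s+m\theta^s\le m-1+2\eta$. Set $M=\lceil8m/\theta^2\rceil$. If $P\le\theta G$, the first three terms total at most $(m-2\eta)G^s$. Otherwise they total at most $2m(2P/\theta)^s\le MP^s$. In both cases $h\le0$.

*A satisfying assignment makes $h$ positive.* Take such a $z\in\{\pm1\}^m$, with $\zeta=1$ and $\tau=0$. Then $h\ge\eta$. Call the resulting values of the forms $v_i$. For some $\theta'=1/\mathrm{poly}(m)\le1$, moving each $v_i$ by at most $\theta'$ leaves $h\ge\eta/2$.

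*The data.* Let $d$ be a large fixed power of $m$. Give each of the $m+2$ variables its own block of $b=\lceil d^{2-2\gamma}/(2m+4)\rceil$ coordinates, avoiding the first coordinate. The input $x_i$ has first coordinate $-1$. On each block it equals half the corresponding coefficient of form $i$, and elsewhere it is zero. So $x_i\cdot w_k$ is form $i$ evaluated at half the block sums of $w_k$, plus an intercept common to all $i$.

Since $\|x_i\|^2\le5b\le5d^{2-2\gamma}$, the condition on $\|X\|$ holds. Let $y_i$ be the weight of form $i$ divided by $M$. Let $\beta=K\lfloor d^a/(2n)\rfloor$, so that $\alpha\le d^a$. Then $p\propto p_0e^{\mathcal L}$, where
$$\mathcal L(w)=\frac\beta{2MK}\sum_kh(w_k)-\frac\beta2\|f_w\|^2.$$
Read an assignment from the signs of the block sums of each neuron. On the event that none of the $K$ assignments satisfies the formula, $\mathcal L\le0$.

*The posterior probability of that event.* Suppose the formula is satisfiable. For a scale $\rho$, let $\Omega$ consist of the $w_k\in S^d$ for which some $\rho'\in[\rho/2,2\rho]$ has $|x_i\cdot w_k-\rho'v_i|\le\theta'\rho'$ for all $i$.

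On $\Omega^K$, homogeneity gives $h(w_k)\ge(\rho/2)^s\eta/2$, while $\|f_w\|^2=O(n\rho^{2s})$. So there is a $\rho_0=1/\mathrm{poly}(m)\le1/(2m+3)$ such that $\mathcal L\ge\beta\rho^s/\mathrm{poly}(m)$ on $\Omega^K$ whenever $\rho\le\rho_0$. The event then has posterior probability at most
$$\Big[P_0(\Omega)\exp\{d^a\rho^s/\mathrm{poly}(m)\}\Big]^{-K}.\tag{3}$$

If $a>1$, take $\rho=\rho_0$. Then $\Omega$ contains a translate of $\theta'\rho S^d$, so $\log1/P_0(\Omega)=O(d\log m)$.

If $a>s\gamma$, take $\rho=\sqrt b/d$. This lies between $d^{-\gamma}/\sqrt{2m+4}$ and $d^{-1/2}\le\rho_0$. By [10], a prior draw can be written $u/\Gamma$. Here the $u_j$ are independent with the Laplace density $\frac12e^{-|t|}$, and $\Gamma$ is Gamma$(d+1)$, independent of $u/\Gamma$.

A block sum of $u$ divided by $\sqrt b$ is a centered normal with random variance $2\,\mathrm{Gamma}(b)/b$. Its density on $[-3,3]$ therefore exceeds an absolute positive constant. So with probability at least $e^{-O(m\log m)}$, we have $|u_1|\le\theta'/5$ and each normalized block sum within $\theta'/5$ of twice its target value. This event places $u/\Gamma$ in $\Omega$ unless $\Gamma\notin[d/2,2d]$, which has probability exponentially small in $d$. Hence $\log1/P_0(\Omega)=O(m\log m)$.

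In either case (3) tends to zero when $d$ is a large enough power of $m$. Since $p\le e^{2\beta n}p_0$, polynomially many digits determine the signs of all block sums, except with probability tending to zero. The sampler thus yields a satisfying assignment with probability above $1/2$, and the assignment can be checked. ∎

**Sampling Past the Threshold:** Theorem 2 leaves room for $\alpha$ to be a large constant multiple of $d$, which is what the risk bound below needs. In that regime a few weights can be of order one. We handle them by guessing their locations and values.

The tool is Maurey's inequality [11], restated in [12, Theorem 2.5]. Let $U(t)=t^2/36$ for $|t|\le4$ and $U(t)=\frac29(|t|-2)$ otherwise. For a vector $u$ with independent Laplace coordinates and bounded measurable $\phi$,
$$E\Big[\exp\inf_{u'}\Big\{\phi(u')+\sum_jU(u_j-u'_j)\Big\}\Big]\le\frac1{E[e^{-\phi(u)}]}\le e^{E\phi(u)}.\tag{4}$$
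By truncation and Fatou's lemma, the outer inequality extends to Lipschitz $\phi$.

**Lemma 4:** *Concentration with a Penalty on the Largest Coordinate.* If $v$ is uniform on $dS^d$, with $d\ge1$, and $h$ is $L$-Lipschitz, then
$$E\exp\{h(v)-Eh(v)-\tfrac92L^2\|v\|_\infty\}\le e\sqrt d\,\exp\{2L+\tfrac92L^2(2+\log d)\}.$$

**Proof of Lemma:** Extend $h$ to $R^d$ with the same constant. Put $R_0=2+\log d$ and $\phi(u)=h(u)+L\|(|u|-R_0)_+\|$, with the positive part taken coordinatewise. For Laplace $u$, we have $E\phi(u)\le Eh(u)+L\sqrt2/e$.

Given $u$ and $u'$, let $R=R_0+\|u\|_\infty$, and let $u''$ be $u'$ clipped to $[-R,R]^d$. Then $|u_j-u_j''|\le\min(2R,|u_j-u_j'|)$. Also $U(t)\ge t^2/(18R)$ for $|t|\le2R$. Therefore
$$h(u)\le\phi(u')+L\|u-u''\|\le\phi(u')+\sum_jU(u_j-u'_j)+\tfrac92L^2R.$$
By (4),
$$E\exp\{h(u)-\tfrac92L^2\|u\|_\infty\}\le\exp\{Eh(u)+L\sqrt2/e+\tfrac92L^2R_0\}.$$

By Stirling's bound, the density $d!/(2d)^d$ of $v$ is at most $e\sqrt d$ times the Laplace density. Finally, couple $u=\Gamma z$ and $v=d\,z$, with $z$ uniform on $S^d$ and $\Gamma$ as above. Since $E(\Gamma-d)^2=d+2$ and $E\|z\|^2=2d/((d+1)(d+2))$, we get $Eh(u)\le Eh(v)+\sqrt2L$. Now use $\sqrt2+\sqrt2/e<2$. ∎

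**A Proposal with Marked Coordinates:** Given $L>0$, let $m=\lceil100L^2\rceil$ if this is at most $d/2$, and $m=d$ otherwise. Put $d'=d-m$.

Choose a uniformly random set $I$ of $m$ coordinates. Draw their values $\xi$ uniformly from $dS^m$ and put $t=d-\|\xi\|_1$. Draw $z$ uniformly from $S^{d'}$, and form
$$u=(\xi,tz),\qquad\omega=t^{d'}\,1\{\min_j|\xi_j|\ge t\|z\|_\infty\},$$
with $\omega=1$ if $m=d$. The indicator says that $I$ holds the $m$ largest coordinates, and $t^{d'}$ is the Jacobian. So the proposal weighted by $\omega$ is uniform on $D$.

**Lemma 5:** *Second Moment of the Weight.* For any $L$-Lipschitz $F$ on $D$, the weight $W=\omega e^{F(u)}$ satisfies $E[W^2]\le B\,(EW)^2$, where $B=d^{O(1+L^2)}$.

**Proof of Lemma:** Put $H_I(\xi)=d'\log t+E_zF(\xi,tz)$. For each $I$, we have $E[t^{d'}e^F\,|\,I]=\binom dmEW$. By Jensen's inequality, the average of $e^{H_I}$ over $\xi$ is at most $d^mEW$.

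Fix $\xi_0$, with corresponding $t_0$, and let $\eta=1/(d(1+4L))$. The set $(1-\eta)\xi_0+\eta\,dS^m$ has relative volume $\eta^m$. On it, $t\ge(1-\eta)t_0$, and $(\xi,tz)$ is within $4\eta d$ of $(\xi_0,t_0z)$. As $d'\le d-1$, it follows that $H_I(\xi)\ge H_I(\xi_0)-\eta d-4\eta dL=H_I(\xi_0)-1$. Thus everywhere
$$e^{H_I}\le B_0\,EW,\qquad B_0=e\,[d^2(1+4L)]^m.\tag{5}$$
If $m=d$, then $W=e^{H_I}$ and $B=B_0$ serves. It has the stated size because $d\le200L^2+2$.

Otherwise $m\le d/2\le d'$. When $\omega>0$, put $\tau=t\|z\|_\infty$ and move every coordinate of $\xi$ a distance $\tau$ toward zero. This raises $t$ to $t+m\tau\le d$, and so raises $d'\log t$ by at least $d'm\tau/d\ge m\tau/2$. It changes $E_zF$ by at most
$$L\big(\sqrt m\,\tau+m\tau\sqrt{2/d'}\big)\le(1+\sqrt2)L\sqrt m\,\tau\le m\tau/4.$$
Applying (5) at the moved point gives
$$W^2\le(B_0\,EW)^2\exp\{2(F-E_zF)-m\tau/2\}.$$
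Given $I$ and $\xi$, the function $2F$ is Lipschitz in $v=d'z$ with constant $L'=2Lt/d'\le4L$. Furthermore $\frac92L'^2\|v\|_\infty\le36L^2\tau\le m\tau/2$. Lemma 4 in dimension $d'$ gives the claim with
$$B=B_0^2\,e\sqrt d\,\exp\{8L+72L^2(2+\log d)\}.\qquad∎$$

**Theorem 3:** *Sampling with No Condition on the Dimension.* For $s\ge1$ and any data, the posterior can be sampled to accuracy $\epsilon$ with $d^{O(K(1+\alpha^2\delta^2))}/\epsilon$ proposals and evaluations of $\ell$. The implied constant is absolute.

**Proof of Theorem:** Residual vectors have norm at most $C\sqrt n$. So $-\beta\ell$ is Lipschitz in each $u_k=d\,w_k$, with constant $\beta C\sqrt n\,(V/K)\|X\|/d\le\alpha\delta$. Propose the neurons independently with $L=\alpha\delta$, and use the weight $W=e^{-\beta\ell}\prod_k\omega_k$.

Apply Lemma 5 to one neuron with the others fixed. The logarithm of the integral of $e^{-\beta\ell}$ over that neuron is again $L$-Lipschitz in each remaining neuron. Repeating the step gives $E[W^2]\le B^K(EW)^2$.

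Draw $M$ proposals and select one with probability proportional to its weight, arbitrarily if all weights vanish. This is the standard importance resampling scheme. For the analysis, normalize so that $EW=1$. By Jensen's inequality, the output falls in a set $\mathcal A$ with probability at least
$$E\Big[\frac{MW1_{\mathcal A}}{W+M-1}\Big]\ge E[W1_{\mathcal A}]-\frac{E[W^2]}M.$$
The first term on the right is the posterior probability of $\mathcal A$. Take $M=\lceil B^K/\epsilon\rceil$. ∎

**Statistical Risk:** McDonald and Barron [2] report that they could not obtain risk control and polynomial-time sampling for the same posterior. Theorem 3 provides both at any fixed accuracy, for well-conditioned inputs.

Let $s\ge1$ and let $K$ be even, with half the $c_k$ equal to $V/K$ and half equal to $-V/K$. Observe $N$ independent, identically distributed pairs with $|Y|\le C-V$. Suppose the regression function is $f=\frac V2(g_+-g_-)$, where $g_\pm$ are convex combinations of units $\psi(x\cdot w)$ with $w\in S^d$. Let $\hat f_t$ be the posterior mean from the first $t$ observations, and let $\hat f$ be the average of $\hat f_0,\dots,\hat f_{N-1}$.

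**Corollary:** *Risk of a Feasible Estimator.* Let $\lambda\ge1$ and $N\ge\lambda KdC/V$, and set $\beta=\lambda Kd/(NVC)$. Then, in $L_2(P_X)$,
$$E\|\hat f-f\|^2\le\frac{2V^2}K+\frac{8V^2}{\lambda^2}+\frac{2VC\log\lambda}\lambda.$$
Each of the $N$ posteriors can be sampled with $d^{O(K\lambda^2\|X\|^2/N)}/\epsilon$ evaluations.

**Proof:** We follow the resolvability argument of [1], with the exp-concavity step from [13]. Since $\beta\le1/C^2$, the function $e^{-\beta(Y-z)^2/2}$ is concave on $|z|\le V$. Jensen's inequality and telescoping give
$$\sum_{t=1}^N(Y_t-\hat f_{t-1}(X_t))^2\le-\tfrac2\beta\log E_0[e^{-\beta\ell}]\le2E_0[\ell\,|\,\mathcal A]+\tfrac2\beta\log\tfrac1{P_0(\mathcal A)}$$
for any fixed set $\mathcal A$ of positive prior probability. Subtract $\sum_t(Y_t-f(X_t))^2$, take expectations and use convexity, to obtain
$$E\|\hat f-f\|^2\le\sup_{w\in\mathcal A}\|f_w-f\|^2+\tfrac2{\beta N}\log\tfrac1{P_0(\mathcal A)}.$$
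Drawing $K/2$ units from each of $g_\pm$, as in [14], shows that some $w^*$ has $\|f_{w^*}-f\|^2\le V^2/K$. Take $\mathcal A=(1-1/\lambda)w^*+(S^d)^K/\lambda$. Its prior probability is $\lambda^{-Kd}$, and on it $|f_w-f_{w^*}|\le2V/\lambda$. This proves the risk bound.

Each posterior admits $\alpha\delta\le\lambda\|X\|/\sqrt N$, so Theorem 3 gives the cost. ∎

If the nonconstant input coordinates are independent with mean zero, then $\|X\|=O(\sqrt N)$ with probability at least $1-2e^{-N}$ [15, Theorem 4.4.5]. Any fixed accuracy is then reached with $N=O(d)$ observations, by averaging nets sampled in polynomial time.

Other guarantees for neural net posteriors cover different regimes. The mean-field log-Sobolev bounds in [3],[4],[16] use differentiable activations, and their constants deteriorate at least exponentially in $\beta n/K$. The two-layer log-Sobolev bound of [17] is for smooth activations, Gaussian priors and $1/\sqrt K$ scaling, with $K$ at least of order $n^2$.

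The degree of the polynomial in Theorem 3 is large, and it grows with the accuracy sought. The question raised in [1], whether risk of order $((\log d)/N)^{1/2}$ is computationally feasible, is not settled here.
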